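# Lyapunov Event-Triggered Control: How Often Must the Feedback Be Evaluated?

Claude

*Autonomous unpublished manuscript*

## Abstract

The event-triggered controller of Proskurnikov and Mazo keeps a control Lyapunov function (CLF) with exponent $\gamma$ decreasing at the rate $(1-\varepsilon)\gamma$, and evaluates the underlying feedback once per event. We determine how many evaluations are needed to keep this rate at every instant. We adopt essentially their assumptions, which allow a discontinuous feedback, and suppose that the derivative of the CLF along the system has an $\alpha$-Hölder gradient. In dimension $n\ge2$ and for small $\varepsilon$, the worst-case number of evaluations per unit time is then of order
$$\min\{\varepsilon^{-1},\;n\,\varepsilon^{-1/(1+\alpha)}\},$$
with no logarithmic factors. For smooth systems $O(n/\sqrt\varepsilon)$ evaluations suffice, although order $1/\varepsilon$ switchings may be unavoidable. The new controller reuses stored control values and obtains further ones by a cutting-plane rule. The lower bound counts the distinct values of an arbitrary input signal.

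## 1 Introduction

A control Lyapunov function (CLF) reduces stabilization to a pointwise task: at each state, find an input that makes the function decrease [1, 2]. Explicit formulas solve this task for affine systems with simple input sets. For non-affine systems, or with discrete actuators, each evaluation of the feedback may be a non-convex optimization problem.

Event-triggered control [3] saves resources by holding the input until it ceases to be satisfactory. Proskurnikov and Mazo [4, 5] showed that an exponentially stabilizing CLF yields such a controller under a non-degeneracy condition. It loses an arbitrarily small fraction $\varepsilon$ of the convergence rate. Their design treats the feedback as a black box, which needs neither a formula nor continuity. The dwell time estimate in [4] is of order $\varepsilon^2$, so the black box is called $O(\varepsilon^{-2})$ times per unit time.

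We ask how far this number can be reduced by any controller. It turns out that *switching* the input and *computing* a new input have different costs. Suppose that the rate is required at every instant. For small $\varepsilon$ and dimension $n\ge 2$, the optimal worst-case orders per unit time are as follows.

| Regularity (Section 2.3) | Switchings | Evaluations |
|---|---|---|
| Assumption 1 only (essentially that of [4]) | $\varepsilon^{-1}$ | $\varepsilon^{-1}$ |
| Assumptions 1 and 2, exponent $\alpha$ | $\varepsilon^{-1}$ | $\min\{\varepsilon^{-1},n\varepsilon^{-1/(1+\alpha)}\}$ |
| Smooth case, $\alpha=1$ | $\varepsilon^{-1}$ | $\min\{\varepsilon^{-1},n/\sqrt\varepsilon\}$ |

In each row one controller attains both orders. The step from $\varepsilon^{-2}$ to $\varepsilon^{-1}$ is a routine Lipschitz estimate. Our contribution is the controller that goes below $\varepsilon^{-1}$, and a lower bound that matches it in both $\varepsilon$ and $n$. In particular, smoothness improves the worst case exactly when $n\ll\varepsilon^{-1/2}$.

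We also give a lower bound for the weaker requirement that the CLF stay below an exponential envelope. It is sharp under Assumption 1 alone, in every fixed dimension $n\ge2$, and for $n\ge1/\varepsilon$.

## 2 Preliminaries and problem setup

We write $|\cdot|$ for the Euclidean norm and $[s]_+=\max\{s,0\}$. Gradients are row vectors.

### 2.1 Exponentially stabilizing CLFs

Consider the system
$$\dot x(t)=F(x(t),u(t)),\qquad x(t)\in\mathbb R^n,\quad u(t)\in U,\quad x(0)=x_0\neq0,\tag{1}$$
where $F(\cdot,u)$ is locally Lipschitz for each $u$. Let $V\in C^1$ be positive definite and radially unbounded. It is an *exponentially stabilizing CLF* (ES-CLF) with exponent $\gamma>0$ if some map $\mathcal U:\mathbb R^n\to U$ satisfies $F(0,\mathcal U(0))=0$ and
$$G(x,\mathcal U(x))\le0\quad\forall x,\qquad\text{where}\quad G(x,u):=V'(x)F(x,u)+\gamma V(x).\tag{2}$$

Fix $\varepsilon\in(0,1)$; the parameter $\sigma$ of [4] equals $1-\varepsilon$. Our main requirement is the *pointwise decay condition*
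$$\frac{d}{dt}V(x(t))\le-(1-\varepsilon)\gamma V(x(t))\quad\text{for almost all }t,\tag{3}$$
or, equivalently, $G(x(t),u(t))\le\varepsilon\gamma V(x(t))$. This is what the algorithm of [4] enforces, and it is the design goal in [5]. It makes the sublevel sets of $V$ invariant and implies the *envelope condition*, the goal stated in [4]:
$$V(x(t))\le V(x_0)e^{-(1-\varepsilon)\gamma t}.\tag{4}$$

### 2.2 Event-triggered control and reuse of computations

In [4] the input equals $u_k$ on $[t_k,t_{k+1})$, where $t_0=0$, $\inf\emptyset=\infty$ and
$$t_{k+1}=\inf\{t>t_k:\ G(x(t),u_k)=\varepsilon\gamma V(x(t))\}.\tag{5}$$
If $x(t_k)=0$, the input $\mathcal U(0)$ is applied forever. The choice made there is $u_k=\mathcal U(x(t_k))$, which we call *emulation*.

Dynamic triggers [6] and performance barriers [7] postpone events by relaxing pointwise decay, but still evaluate the feedback at the current state once per event. Other designs minimize the number of input changes by dynamic programming [8], or transmit a parameterized input profile [9]. Reuse of an earlier computation appears in event-triggered linear MPC [10], where an affine law is kept while the state remains in a polytope. Lower bounds are known for the bit rate of linear systems [11]. We know of no earlier result giving the optimal number of feedback evaluations for (3).

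Our tools come from optimization. Caching oracle answers is the idea of lazy conditional gradient methods [12], and simplices are the standard hard instances for conditional gradients [13]. Cutting at the centroid is due to Levin and Newman [14, 15]. Adding a quadratic to convexify a model is familiar from proximal bundle methods [16]. We pass from Hölder to quadratic bounds as in [17].

Restarting a cutting-plane method along the trajectory would cost an extra factor $\log(1/\varepsilon)$ in the estimate. The new ingredient is a potential that follows the moving state and removes this factor.

### 2.3 Assumptions. Problem setup

Let $R=\max\{|x|:V(x)\le V(x_0)\}$ and $D(y)=\{x:|x-y|\le|y|/2\}$. Both assumptions below concern all $y$ with $0<|y|\le2R$ and the input $u=\mathcal U(y)$. They involve one constant $\kappa\ge\max\{1,\gamma\}$.

**Assumption 1.** The maps $V'$ and $F(\cdot,u)$ are $\kappa$-Lipschitz on $D(y)$, and
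$$V(y)\ge|y|^2/\kappa,\qquad|V'(y)|\le\kappa|y|,\qquad|F(y,u)|\le\kappa|y|.\tag{6}$$

The inequalities (6) follow from the hypotheses of [4]. There $V'$ is locally Lipschitz, and $|F(y,\mathcal U(y))|\le M|V'(y)|$ on each sublevel set, for some $M$. Since $V'(0)=0$, this gives the last two inequalities. By (2) it also gives $\gamma V\le M|V'|^2$. Hence the gradient flow $\dot x=-V'(x)^\top$ converges to $0$ and satisfies $-\frac d{dt}\sqrt V\ge\frac12\sqrt{\gamma/M}\,|\dot x|$. Integration yields $V(y)\ge\gamma|y|^2/(4M)$.

The one change is that [4] imposes the Lipschitz bound for $F(\cdot,u)$ on $\{V\le V(y)\}$. We impose it on $D(y)$, because an input computed at $y$ may be applied where $V$ is larger. Both versions hold if $\mathcal U$ is locally bounded and $F'_x$ is continuous on $\mathbb R^n\times\mathbb R^m\supseteq\mathbb R^n\times U$.

**Assumption 2** (with exponent $\alpha\in(0,1]$). The function $G(\cdot,u)$ is differentiable on $D(y)$, and
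$$|G'_x(x,u)-G'_x(y,u)|\le\kappa|y|^{1-\alpha}|x-y|^\alpha\qquad\forall x\in D(y).$$

By convention, $\alpha=0$ means that only Assumption 1 is imposed. Assumption 2 holds with $\alpha=1$ and a suitable $\kappa$ if $V\in C^3$, $F\in C^2(\mathbb R^n\times\mathbb R^m)$ and $\mathcal U$ is locally bounded. Neither continuity of $\mathcal U$ nor convexity of $U$ is required.

Let $N(T)$ be the number of distinct values that the input takes on $[0,T]$. A controller that obtains its inputs from $\mathcal U$ makes at least $N(T)$ evaluations.

**Problem.** Provide (3), with positive dwell time, using as few evaluations of $\mathcal U$ as possible. Bound $N(T)$ from below over all inputs that provide (3).

The answer will be expressed through
$$\Lambda_\alpha(n,\varepsilon):=\min\{\varepsilon^{-1},\ n\,\varepsilon^{-1/(1+\alpha)}\}.$$

## 3 Event-triggered controller design

We keep the trigger (5) and change the choice of $u_k$. The controller stores computed inputs, each with a quadratic upper bound on $G(\cdot,u)$. It calls $\mathcal U$ only when none of these bounds is small at the current state.

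### 3.1 A covering procedure

We first describe the choice of evaluation points in normalized coordinates. A *query* at $\eta_i\in\mathbb R^n$ returns a vector $p_i$ and adds to a list the function
$$q_i(\xi)=p_i^\top(\xi-\eta_i)+|\xi-\eta_i|^2 .$$
Let $Q=\min_iq_i$, with $Q\equiv+\infty$ for the empty list. For a point $\xi$, define
$$b_\xi(\eta)=1+|\eta-\xi|^2+\big[1+|\eta-\xi|^2-Q(\eta)\big]_+,\qquad S(\xi)=\{\eta:\ b_\xi(\eta)\le5/4\}.\tag{7}$$
Each difference $|\eta-\xi|^2-q_i(\eta)$ is affine in $\eta$, so $b_\xi$ is convex. The set $S(\xi)$ is therefore convex, and it lies in the ball of radius $1/2$ about $\xi$.

**Procedure** $\mathrm{Cover}(\xi)$: while $Q(\xi)>1$, query the centroid of $S(\xi)$.

The following key lemma is proved in Appendix A.

**Lemma 1.** *Start with the empty list and run* Cover *successively at points $\xi_1,\dots,\xi_K$. Let $L=\sum_k|\xi_{k+1}-\xi_k|$, and suppose that all answers satisfy $|p_i|\le P$. Then $S(\xi)$ has non-empty interior whenever a query is due, and the total number of queries is at most*
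$$1+2.2\,n\big(20L+\ln(4P+8)\big).$$

The points and answers may depend on earlier queries in any way. The bound is independent of $K$, and the logarithm does not multiply $L$.

### 3.2 The algorithm

Let $\alpha>0$, and put
$$T_0=\frac1{40\kappa},\qquad\tau=\frac{\varepsilon\gamma}{40\kappa^4}\le T_0 .$$
Events are grouped into *epochs*.

**Algorithm A.** At each event $t_k$ with $x(t_k)\ne0$, do the following.

1. If $k=0$, or if the current epoch began at least $T_0$ ago, begin a new epoch. Erase the list and set
$$\rho=|x(t_k)|,\qquad a=\frac{\varepsilon\gamma\rho^2}{25\kappa},\qquad h=\rho\Big(\frac{\varepsilon\gamma}{25\kappa^2}\Big)^{1/(1+\alpha)}.\tag{8}$$
2. Run $\mathrm{Cover}(x(t_k)/h)$. To answer a query $\eta$, evaluate $u=\mathcal U(h\eta)$ and return $p=(h/a)\,G'_x(h\eta,u)^\top$. Store $u$ with the resulting function $q$.
3. Let $u_k$ be a stored input whose function satisfies $q(x(t_k)/h)\le1$. Apply it until the instant (5).

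Note that $h\le\rho/5$ and $\kappa\rho^{1-\alpha}h^{1+\alpha}=a$.

### 3.3 Dwell time and the number of evaluations

**Proposition 2.** *Under Assumptions 1 and 2, Algorithm A is well defined, its solution is forward complete and satisfies (3), and $t_{k+1}-t_k\ge\tau$. The same holds for emulation under Assumption 1 alone.*

*Proof.* Suppose that an epoch begins at time $t_*$ in the state $x_*$, and that (3) has held so far. Then $\rho=|x_*|\le R$. Let $E=\{x:|x-x_*|\le\rho/10\}$. By (6),
$$\varepsilon\gamma V(x)\ge0.81\,\varepsilon\gamma\rho^2/\kappa>20a\qquad\forall x\in E.\tag{9}$$

Consider $u=\mathcal U(y)$ with $|y-x_*|\le\rho/5$. Then $0.8\rho\le|y|\le1.2\rho$ and $E\subset D(y)$. On $D(y)$ both $|V'|$ and $|F(\cdot,u)|$ are at most $\frac32\kappa|y|$. Hence $G(\cdot,u)$ is Lipschitz there with constant $\frac32\kappa|y|(2\kappa+\gamma)$. In particular, on $D(y)$,
$$|F(\cdot,u)|\le2\kappa\rho,\qquad G(\cdot,u)\ \text{is }6\kappa^2\rho\text{-Lipschitz}.\tag{10}$$

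Under such inputs the state needs time at least $2T_0$ to leave $E$. A query made at a state in $E$ lies within $h/2\le\rho/10$ of that state, so it again produces such an input. All events of the epoch precede $t_*+T_0$. By induction, for each of these events $t_k$ the state remains in $E$ on $[t_*,\min\{t_{k+1},t_k+\tau\}]$. The answers are bounded by (10), so step 2 terminates by Lemma 1.

Let $x\in E$ and $s=|x-y|/h$. Young's inequality gives $s^{1+\alpha}/(1+\alpha)\le(1+s^2)/2$. By (2) and Assumption 2,
$$G(x,u)\le G'_x(y,u)(x-y)+1.2\,a\,\frac{s^{1+\alpha}}{1+\alpha}\le a\big(1+q(x/h)\big),$$
where $q$ is the function stored with $u$. Thus step 3 ensures $G(x(t_k),u_k)\le2a$.

By (10), within time $\tau$ the value of $G$ grows by at most $12\kappa^3\rho^2\tau=7.5a$. In view of (9), $t_{k+1}-t_k\ge\tau$. By (5) and continuity, (3) holds on $[t_k,t_{k+1})$. The solution thus stays in a compact sublevel set and the events do not accumulate, so it is forward complete.

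For emulation, take $y=x_*=x(t_k)$ at every event. Then $G(x(t_k),u_k)\le0$ by (2), and only (9) and (10) are needed. ∎

We can now state the first main result.

**Theorem 3.** *Let $\alpha\in[0,1]$ and $\varepsilon\in(0,1)$, and let Assumptions 1 and 2 hold. There is an event-triggered controller that provides (3), has dwell time at least $\varepsilon\gamma/(40\kappa^4)$, and for every $T\ge1$ evaluates $\mathcal U$ at most*
$$C\,T\,\Lambda_\alpha(n,\varepsilon)$$
*times on $[0,T]$. The constant $C$ depends only on $\kappa$ and $\gamma$.*

*Proof.* If $\Lambda_\alpha=\varepsilon^{-1}$, which includes the case $\alpha=0$, use emulation. It makes at most $1+T/\tau$ evaluations.

Otherwise use Algorithm A. By (8) and (10), Lemma 1 applies in each epoch with
$$L\le\frac{2\kappa\rho T_0}{h}=\frac{\rho}{20h},\qquad P=\frac{6\kappa^2\rho h}{a}\le\frac{30\kappa^3}{\varepsilon\gamma}.$$
We have $\rho/h\le(25\kappa^2/\gamma)\,\varepsilon^{-1/(1+\alpha)}$ and $\ln(1/\varepsilon)\le2\varepsilon^{-1/(1+\alpha)}$. An epoch therefore uses at most $C_1(\kappa,\gamma)\,n\,\varepsilon^{-1/(1+\alpha)}$ evaluations. At most $1+T/T_0$ epochs begin in $[0,T]$. One more evaluation is made if the state reaches $0$. ∎

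**Remark.** Unlike emulation, Algorithm A uses $\kappa$, $\alpha$ and the gradient $G'_x$. Theorem 3 does not count the work of finding centroids. Exact centroids are not essential: up to the constant, the proof needs only a point of $S(\xi)$ such that every half-space through it contains a fixed fraction of the volume. Random sampling finds such points with high probability [18].

## 4 Examples

The first example explains why Algorithm A evaluates the feedback at states that have not been visited. The second shows that the order in Theorem 3 cannot be improved.

### 4.1 Example 1. Memory alone does not help

Let $\dot x=-2x+u$, $\mathcal U(x)=x$, $V=x^2/2$, $\gamma=2$ and $x_0=1$. Then $G=x(u-x)$, and Theorem 3 gives $O(T/\sqrt\varepsilon)$ evaluations.

Suppose that a controller provides (3) using at time $t$ only values $\mathcal U(x(t'))$ with $t'\le t$. While $x>0$, the state decreases, so $u\ge x$ and $\dot x\ge-x$. Hence $x$ stays positive.

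Condition (3) now gives $u\le(1+\varepsilon)x$ and $\dot x\le-(1-\varepsilon)x$. A value $u$ is thus usable only while $x\in[u/(1+\varepsilon),u]$, which lasts at most $\varepsilon/(1-\varepsilon)$. Therefore $N(T)\ge(1-\varepsilon)T/\varepsilon$, whatever the trigger and the memory.

### 4.2 Example 2. A worst-case system

Let $n\ge2$, $\alpha\in[0,1]$ and $x=(r,z)\in\mathbb R\times\mathbb R^{n-1}$. Let $v_1,\dots,v_n\in\mathbb R^{n-1}$ be the vertices of a regular simplex:
$$|v_i|=1,\qquad v_i^\top v_j=-\frac1{n-1}\quad(i\ne j),\qquad\sum_iv_i=0 .$$
The input $u=(s,i)\in\mathbb R\times\{1,\dots,n\}$ selects a scale and a direction. Put $F(0,u)=0$ and, for $x\ne0$,
$$F(x,u)=\Big[\varphi(\ln|x|-s)-\frac{r^2}{|x|^2}\Big]x+\begin{pmatrix}0\\rv_i-z\end{pmatrix},\qquad\varphi(\omega)=\frac14\,\frac{|\omega|^{1+\alpha}}{1+|\omega|^{1+\alpha}}.\tag{11}$$

For $V=|x|^2/2$ and $\gamma=2$, one finds
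$$G(x,u)=\varphi(\ln|x|-s)\,|x|^2+r\,v_i^\top z.\tag{12}$$
Since $\sum_iv_i=0$, some index $i$ has $rv_i^\top z\le0$. With this index, $\mathcal U(x)=(\ln|x|,i)$ satisfies (2). The value $\mathcal U(0)$ is arbitrary.

Both assumptions hold with $\kappa=5$, for all $n$ and $\alpha$. Indeed, $0\le\varphi\le\frac14$ and $\varphi$ is $\frac12$-Lipschitz. The three terms of $F(\cdot,u)$ therefore have global Lipschitz constants at most $\frac34$, $2$ and $\sqrt2$. This gives Assumption 1. The original hypotheses of [4] hold as well, with $M_1=5$ and $M_2=1/5$ in the notation there.

For $\alpha>0$, let $u=\mathcal U(y)$, $x\in D(y)$ and $\omega=\ln|x|-\ln|y|$. Then
$$G'_x(x,u)=\big(2\varphi(\omega)+\varphi'(\omega)\big)x^\top+(v_i^\top z,\ rv_i^\top).$$
Here $|\omega|\le2|x-y|/|y|\le1$ and $|2\varphi(\omega)+\varphi'(\omega)|\le|\omega|^\alpha$, while the last term is $1$-Lipschitz. Assumption 2 follows.

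The system does not depend on $\varepsilon$. The first term in (12) makes each input value obsolete after a time of order $\varepsilon^{1/(1+\alpha)}$. The second forces the controller to use many directions within that time. Our second main result, proved in Appendix B, makes this precise.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Consider the system (11) with $x_0=(1,0)$. Let $0<\varepsilon\le2^{-16}$ and $T\ge1$, and let $u(\cdot)$ be any measurable input.*

*(a) If (3) holds on $[0,T]$, then*
$$N(T)\ge c\,T\,\Lambda_\alpha(n,\varepsilon).$$
*If the input is also piecewise constant, it has at least $T/(8\varepsilon)$ intervals of constancy.*

*(b) If (4) holds at $t=T$, then*
$$N(T)\ge c\,T\max\Big\{\varepsilon^{-1/(1+\alpha)},\ \min\{\varepsilon^{-1},\sqrt{n/\varepsilon}\}\Big\}.$$

No causality is assumed, and the input need not be obtained from $\mathcal U$. Theorems 3 and 4 together solve our problem.

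**Corollary 5.** *Fix $\gamma=2$ and $\kappa\ge5$. Let $n\ge2$, $\alpha\in[0,1]$, $\varepsilon\le2^{-16}$ and $T\ge1$. Take the worst case over systems and initial states satisfying Assumptions 1 and 2. Up to factors depending only on $\kappa$:*

1. *The least number of evaluations needed for (3) on $[0,T]$ is $T\Lambda_\alpha(n,\varepsilon)$, and so is the least number of distinct input values.*
2. *The least number of switchings needed for (3) is $T/\varepsilon$. One controller attains this order and the previous one.*
3. *Statement 1 also holds with (4) in place of (3) if $\alpha=0$ or $n\ge1/\varepsilon$. For other $n$ and $\alpha$ it holds for (4) with factors that may also depend on $n$.*

## 5 Conclusion

Under the assumptions of [4] alone, order $1/\varepsilon$ input values per unit time may be necessary, even for the envelope condition. With additional smoothness, the same trigger can be run with $O(n/\sqrt\varepsilon)$ feedback evaluations per unit time. For pointwise decay, the better of this controller and emulation has the optimal worst-case order in both $n$ and $\varepsilon$.

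Two questions remain open. For the envelope condition with $\alpha=1$, our bounds are $\min\{\varepsilon^{-1},\sqrt{n/\varepsilon}\}$ and $\min\{\varepsilon^{-1},n/\sqrt\varepsilon\}$, and they differ when $1\ll n\ll1/\varepsilon$. Also, the system (11) has a non-convex input set. Theorem 3 applies to affine systems with convex input sets, but we have not shown that it is optimal within that subclass.

## References

[1] Z. Artstein. Stabilization with relaxed controls. *Nonlinear Analysis* 7, 1983.

[2] E. D. Sontag. A "universal" construction of Artstein's theorem on nonlinear stabilization. *Systems & Control Letters* 13, 1989.

[3] P. Tabuada. Event-triggered real-time scheduling of stabilizing control tasks. *IEEE Trans. Autom. Control* 52, 2007.

[4] A. V. Proskurnikov and M. Mazo Jr. Lyapunov design for event-triggered exponential stabilization. *HSCC*, 2018. arXiv:1802.01025.

[5] A. V. Proskurnikov and M. Mazo Jr. Lyapunov event-triggered stabilization with a known convergence rate. *IEEE Trans. Autom. Control* 65, 2020. arXiv:1803.08980.

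[6] A. Girard. Dynamic triggering mechanisms for event-triggered control. *IEEE Trans. Autom. Control* 60, 2015.

[7] P. Ong and J. Cortés. Performance-barrier-based event-triggered control with applications to network systems. arXiv:2108.12702.

[8] S. Jerg and O. Junge. Lazy global feedbacks for quantized nonlinear event systems. arXiv:1204.5945.

[9] A. Rajan and P. Tallapragada. Event-triggered parameterized control of nonlinear systems. arXiv:2402.16337.

[10] M. Jost, M. Schulze Darup and M. Mönnigmann. Optimal and suboptimal event-triggering in linear model predictive control. *European Control Conference*, 2015.

[11] M. J. Khojasteh, P. Tallapragada, J. Cortés and M. Franceschetti. The value of timing information in event-triggered control. arXiv:1609.09594.

[12] G. Braun, S. Pokutta and D. Zink. Lazifying conditional gradient algorithms. arXiv:1610.05120.

[13] M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. *ICML*, 2013.

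[14] A. Yu. Levin. On an algorithm for the minimization of convex functions. *Soviet Math. Doklady* 6, 1965.

[15] D. J. Newman. Location of the maximum on unimodal surfaces. *J. ACM* 12, 1965.

[16] W. Hare and C. Sagastizábal. A redistributed proximal bundle method for nonconvex optimization. *SIAM J. Optim.* 20, 2010.

[17] Yu. Nesterov. Universal gradient methods for convex optimization problems. *Math. Programming* 152, 2015.

[18] D. Bertsimas and S. Vempala. Solving convex programs by random walks. *J. ACM* 51, 2004.

[19] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.* 10, 1960.

## Appendix A. Proof of Lemma 1

We use Grünbaum's theorem [19]: a closed half-space containing the centroid of a convex body contains at least the fraction $1/e$ of its volume.

For the current list, define the potential
$$\Phi(\xi)=\sup_{\lambda\ge1}\ \lambda^{-10n}\operatorname{vol}\{\eta:\ b_\xi(\eta)\le5\lambda/4\}.$$
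It is finite, since $b_\xi(\eta)\ge1+|\eta-\xi|^2$. We show that moving the point increases it at a bounded rate, while each query reduces it by a constant factor.

**Proposition A.1.** *For a fixed list, $\Phi(\xi')\le e^{20n|\xi'-\xi|}\,\Phi(\xi)$.*

*Proof.* Fix $\eta$ and put $s=|\eta-\xi|$. Then
$$b_\xi(\eta)=\max\{1+s^2,\ 2+2s^2-Q(\eta)\}.\tag{13}$$
Almost everywhere, the derivative of this expression in $s$ lies between $0$ and $4s\le2(1+s^2)\le2b_\xi(\eta)$. Thus $\ln b_\xi(\eta)$ is $2$-Lipschitz in $\xi$. With $\mu=e^{2|\xi'-\xi|}$ we obtain
$$\{b_{\xi'}\le5\lambda/4\}\subset\{b_\xi\le5\mu\lambda/4\}.$$
The latter set has volume at most $(\mu\lambda)^{10n}\Phi(\xi)$. ∎

**Proposition A.2.** *If $Q(\xi)>1$, then $S(\xi)$ contains the ball of radius $\delta=1/(8P+16)$ about $\xi$.*

*Proof.* Direct expansion gives $|q_i'(\xi)|^2=|p_i|^2+4q_i(\xi)$. Since $q_i(\xi)>1$, it follows that $|q_i'(\xi)|\le(P+2)q_i(\xi)$. For $|\eta-\xi|\le\delta$ and every $i$,
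$$q_i(\eta)-|\eta-\xi|^2=q_i(\xi)+q_i'(\xi)(\eta-\xi)\ge\tfrac78q_i(\xi)\ge\tfrac78 .$$
Hence $b_\xi(\eta)\le1+\delta^2+\frac18\le\frac54$. ∎

**Proposition A.3.** *If $Q(\xi)>1$, then $\Phi(\xi)=\operatorname{vol}S(\xi)$. A query at the centroid of $S(\xi)$ multiplies $\Phi(\xi)$ by at most $1-1/e$.*

*Proof.* Write $S=S(\xi)$. The function $b_\xi$ is convex and $b_\xi(\xi)=1$. Therefore, for $\lambda\ge1$,
$$\{b_\xi\le5\lambda/4\}\subset\xi+(5\lambda-4)(S-\xi).$$
Since $5\lambda-4\le\lambda^5$, this set has volume at most $\lambda^{5n}\operatorname{vol}S$. The supremum defining $\Phi(\xi)$ is thus attained at $\lambda=1$.

Let $\bar\eta$ be the centroid and $p$ the answer. Denote the updated functions by $Q^+$ and $b_\xi^+$, so that $b_\xi^+\ge b_\xi$. On the set $H=\{\eta:p^\top(\eta-\bar\eta)\le0\}$ we have
$$Q^+(\eta)\le|\eta-\bar\eta|^2\le2|\eta-\xi|^2+2|\bar\eta-\xi|^2\le2|\eta-\xi|^2+\tfrac12 .$$
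By (13), $b_\xi^+\ge3/2$ on $H$. By Grünbaum's theorem, $\operatorname{vol}(S\cap H)\ge e^{-1}\operatorname{vol}S$; this is trivial if $p=0$.

Put $w=\lambda^{-5n}\in(0,1]$. If $\lambda<6/5$, the update removes all of $S\cap H$ from the sublevel set. Hence
$$\lambda^{-10n}\operatorname{vol}\{b_\xi^+\le5\lambda/4\}\le(w-w^2/e)\operatorname{vol}S\le(1-1/e)\operatorname{vol}S .$$
If $\lambda\ge6/5$, the left-hand side is at most $w\operatorname{vol}S$, and $w\le(5/6)^5<1-1/e$. ∎

**Proof of Lemma 1.** The claim about the interior is Proposition A.2. For the empty list, $S(\xi_1)$ is a ball of radius $1/2$. Suppose that an $M$-th query is made. Comparing the potential just before it with the initial potential, the three propositions give
$$\delta^n\le(1-1/e)^{M-1}e^{20nL}\,2^{-n}.$$
Take logarithms, and use $1/(2\delta)=4P+8$ and $-\ln(1-1/e)>1/2.2$. ∎

## Appendix B. Proof of Theorem 4

Since (3) implies (4), we assume throughout that (4) holds at $t=T$. We may also assume that $N=N(T)$ is finite.

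Write $u(t)=(s(t),i(t))$, $v(t)=v_{i(t)}$, $\theta=\ln|x|$ and $\phi(t)=\varphi(\theta(t)-s(t))$. By (11), $r$ stays positive, and $\zeta=z/r$ satisfies
$$\dot\zeta=v-\zeta,\qquad\zeta(0)=0.\tag{14}$$
Hence $|\zeta|\le1$. Furthermore,
$$\frac d{dt}\ln r=-1+\phi+\frac{|\zeta|^2}{1+|\zeta|^2},\qquad\dot\theta=-1+\phi+\frac{v^\top\zeta}{1+|\zeta|^2}\le-\frac14.\tag{15}$$
Condition (4) gives $\ln r(T)\le\theta(T)\le-(1-\varepsilon)T$. Therefore
$$\int_0^T\Big(\phi+\tfrac12|\zeta|^2\Big)dt\le\varepsilon T.\tag{16}$$

Put $\Delta=(2^{10}\varepsilon)^{1/(1+\alpha)}$, so that $\Delta\le32\sqrt\varepsilon\le1/8$. Call an instant *fresh* if $|\theta(t)-s(t)|\le\Delta$, and *stale* otherwise. At stale instants $\phi\ge\Delta^{1+\alpha}/8=128\varepsilon$. By (16), they have total measure at most $T/128$.

By (15), the fresh instants at which a given input value is applied lie in an interval of length at most $8\Delta$. In particular,
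$$N\ge\frac T{16\Delta}.\tag{17}$$

Call an interval of length $\ell$ *$d$-sparse* if there is a set $A$ of exactly $d$ indices such that $i(t)\in A$ on this interval, except on a set of measure at most $\ell/8$.

**Proposition B.1.** *Let $8\Delta\le\ell\le1$, and let $d$ be an integer with $1\le d\le n/2$. If $N\le dT/(16\ell)$, then $[0,T]$ contains at least $T/(4\ell)$ disjoint $d$-sparse intervals of length $\ell$.*

*Proof.* There are at least $T/(2\ell)$ intervals $[(j-1)\ell,j\ell)$ in $[0,T]$. At most $T/(16\ell)$ of them contain more than $\ell/8$ of stale time.

Each input value is applied at fresh instants in at most two of these intervals. Hence at most $2N/d\le T/(8\ell)$ intervals have more than $d$ values applied at fresh instants. All the remaining intervals are $d$-sparse. ∎

### Proof of part (a)

By (12), condition (3) reads $\phi+v^\top\zeta/(1+|\zeta|^2)\le\varepsilon$. Thus $v^\top\zeta\le2\varepsilon$ almost everywhere. The margins $w_j=2\varepsilon-v_j^\top\zeta$ satisfy
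$$\dot w_j=-v_j^\top v+2\varepsilon-w_j,\qquad w_j(0)=2\varepsilon.\tag{18}$$
At almost every instant with $w_j<0$ we have $i(t)\neq j$, and then $\dot w_j>0$. Consequently $w_j\ge0$ on $[0,T]$ for every $j$.

By (14), $v^\top\zeta=\frac12\frac d{dt}|\zeta|^2+|\zeta|^2$, whose integral over $[0,T]$ is non-negative. Hence
$$\int_0^Tw_{i(t)}(t)\,dt\le2\varepsilon T.\tag{19}$$

*Switchings.* Suppose that $i(t)=j$ on an interval of length $\tau_k$. There (18) gives $\dot w_j\le-\frac12$. Since $w_j\ge0$ at the right endpoint, the interval contributes at least $\tau_k^2/4$ to (19). Thus $\sum_k\tau_k^2\le8\varepsilon T$, while $\sum_k\tau_k=T$. By the Cauchy–Schwarz inequality, there are at least $T/(8\varepsilon)$ intervals of constancy.

*Distinct values.* Let
$$K=\min\Big\{\frac{n-1}{16},\ \frac{\Delta}{8\varepsilon}\Big\}.$$
We claim that $N\ge KT/(256\Delta)$. Since $\Delta\le2^{10}\varepsilon^{1/(1+\alpha)}$, this gives the required bound. If $K<1$, the claim follows from (17).

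Otherwise take $d=\lfloor K\rfloor\geq K/2$ and $\ell=8\Delta$. Let $\chi_j$ be the indicator of $\{t:i(t)=j\}$. By (18),
$$\dot w_j\le-\chi_j+\mu,\qquad\text{where}\quad\mu=\frac1{n-1}+2\varepsilon,\quad\mu d\le\frac1{16}+\frac\Delta4\le\frac18 .$$

Let $I$ be a $d$-sparse interval with right endpoint $t''$, and put $\ell_j=\int_I\chi_j$. Since $w_j(t'')\ge0$, for $t\in I$ we have
$$w_j(t)\ge\int_t^{t''}\chi_j-\mu\ell .$$
Multiplying by $\chi_j(t)$ and integrating over $I$ gives $\int_I\chi_jw_j\ge\ell_j^2/2-\mu\ell\,\ell_j$. Sum over $j\in A$, using $7\ell/8\le\sum_{j\in A}\ell_j\le\ell$ and the non-negativity of the other margins:
$$\int_Iw_{i(t)}(t)\,dt\ge\frac{(7\ell/8)^2}{2d}-\mu\ell^2\ge\frac{\ell^2}{4d}.$$

If $N\le dT/(16\ell)$, then Proposition B.1 and (19) yield $2\varepsilon T\ge T\ell/(16d)$. This means $d\ge\Delta/(4\varepsilon)$, contrary to the choice of $d$. Hence $N>dT/(128\Delta)\ge KT/(256\Delta)$. ∎

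### Proof of part (b)

The bound $N\ge cT\varepsilon^{-1/(1+\alpha)}$ is (17). For the other bound, take
$$d=\min\{\lfloor n/2\rfloor,\ \lfloor2^{-16}/\varepsilon\rfloor\}\ge1,\qquad\ell=256\sqrt{d\varepsilon}\in[8\Delta,1].$$

Let $I$ be a $d$-sparse interval, and let $\nu$ be the unit vector along $\sum_{j\in A}v_j$. For $j\in A$,
$$\nu^\top v_j=\beta:=\sqrt{\frac{n-d}{d(n-1)}}\ge\frac1{\sqrt{2d}}.$$
For $j\notin A$, we have $\nu^\top v_j=-\beta d/(n-d)\ge-\beta$.

Let $\psi(t)$ be the distance from $t$ to the nearer endpoint of $I$. Then $\int_I\psi=\ell^2/4$, $\psi\le\ell/2\le1/2$ and $|\dot\psi|\le1$. Sparsity, (14) and integration by parts give
$$\frac{\beta\ell^2}{8}\le\int_I\psi\,\nu^\top v\,dt=\int_I(\psi-\dot\psi)\,\nu^\top\zeta\,dt\le\frac32\Big(\ell\int_I|\zeta|^2dt\Big)^{1/2}.$$
Hence $\int_I|\zeta|^2dt\ge\ell^3/(288d)$.

If $N\le dT/(16\ell)$, then Proposition B.1 and (16) yield $2\varepsilon T\ge T\ell^2/(1152d)$. This means $\ell\le48\sqrt{d\varepsilon}$, contrary to the choice of $\ell$. Therefore
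$$N>\frac{dT}{16\ell}=2^{-12}\,T\sqrt{d/\varepsilon}\ \ge\ c\,T\min\{\varepsilon^{-1},\sqrt{n/\varepsilon}\}.\qquad∎$$
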